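# Time varying regression with rank-one process noise: beyond the root-$T$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Mania, Shah and Sra estimate the transition matrix of stable hidden linear dynamics in time-varying regression at rate $T^{-1/2}$, up to a logarithm. We determine when this rate can be improved in their stationary Gaussian model, for a fixed system of dimension $d\ge2$ with nonsingular state covariance. If the process noise has rank at least two, no entry can be estimated faster, even from exact observations. If it has rank one and the observations are exact, the $d-1$ rows that receive no noise can always be estimated at rate $\log T/T$. They can be estimated faster than every power of $T$ if and only if a certain Lyapunov exponent vanishes. For $d=2$ we find the optimal rate for the noise-free row. It is $T^{-1/\kappa}$, where $\kappa\in(0,1)$ solves an explicit equation, unless the row has norm one, in which case it is $e^{-\Theta(\sqrt T)}$. Apart from that case, a small known observation noise of size $\sigma$ adds an error of exact order $\sigma^{1-\kappa/2}/\sqrt T$.

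## 1 Introduction

Jadbabaie et al. [1] study linear regression with drifting coefficients:
$$\beta_{t+1}=A\beta_t+w_t,\qquad y_t=x_t^\top\beta_t+\epsilon_t .\tag{1}$$
The data are $\{(x_t,y_t)\}_{t=1}^T$. The process noise $w_t$ has covariance $\Sigma_w$, and the observation noise $\epsilon_t$ has variance $\sigma^2$. Their covariance method (CM) estimates a stable $A$ at rate $T^{-1/2}$, up to a logarithm. The guarantee does not vanish with $\sigma$, and it involves $\Sigma_w$ only through the stationary covariance $\Sigma_\infty$. They leave the correct dependence on $\sigma$ and $\Sigma_w$ open.

We show that these parameters can change the exponent of $T$. Consider
$$A=\begin{pmatrix}0&0\\a&0\end{pmatrix},\qquad \Sigma_w=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\sigma=0 .\tag{2}$$
This system meets the assumptions of [1], has $\Sigma_\infty=\operatorname{diag}(1,a^2)$, and forgets its past in two steps. Yet the optimal error for $a$ is of order $T^{-2}$ at $a=1/2$, it is $e^{-\Theta(\sqrt T)}$ at $a=1$, and it is again of order $T^{-2}$ at $a=2$.

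In general, let $\Pi$ be the orthogonal projection onto $\ker\Sigma_w$. We call $F=\Pi A$ the *noise-free block* of $A$.

**Main result (informal).** *Fix a stable stationary Gaussian system (1) with standard Gaussian covariates, $d\ge2$, $\Sigma_\infty\succ0$ and $\sigma=0$.*

- *If $\operatorname{rank}\Sigma_w\ge2$, the rate $T^{-1/2}$ cannot be improved in any direction.*
- *If $\operatorname{rank}\Sigma_w=1$, then $F$ can be estimated at rate $\log T/T$. It can be estimated faster than every power of $T$ exactly when the inverse system has a zero Lyapunov exponent.*
- *If moreover $d=2$, the optimal rate for $F$ is $T^{-1/\kappa}$ when $\|F\|\ne1$, with $\kappa$ given by (5), and $e^{-\Theta(\sqrt T)}$ when $\|F\|=1$.*

In the rank-one case $F$ has $d^2-d$ free coordinates. The characteristic polynomial of $A$ is still limited to rate $T^{-1/2}$. If it is known, the fast rates hold for all of $A$.

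Section 2 gives the estimator and the formal statements, which also cover small $\sigma>0$. Section 3 reduces both the upper and the lower bounds to properties of the covariates. Section 4 discusses related work, and the appendices complete the proofs.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for the total variation distance between two laws of the data. Orthogonality of matrices refers to the Frobenius inner product. Intervals of indices are sets of integers. The constants $c,C>0$ may change between lines. They may depend on $A$, $\Sigma_w$, the failure probability $\delta$ and the exponent $\kappa$, but never on $T$ or $\sigma$. We do not track the dependence on $d$.

### 1.2 Where does the extra information come from?

In example (2), $y_t=x_{t,1}\xi_t+ax_{t,2}\xi_{t-1}$ with $\xi$ white noise. Given $a$, one can solve for $\xi$ forwards in time, and each step multiplies the reconstruction error by $-ax_{t,2}/x_{t,1}$. One can also solve backwards, with the reciprocal multipliers.

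Now and then, a stretch on which the forward recursion contracts is followed by one on which the backward recursion contracts. The value of $\xi$ between them is then known very accurately in two ways. Equating the two gives a nearly noiseless equation for $a$. The rate of estimation is governed by how often this happens.

## 2 The reweighted covariance method (RCM)

**Assumptions.** As in [1], the variables $x_t\sim\mathcal N(0,I_d)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, $A$ has spectral radius below one, $\beta$ is stationary, $\Sigma_\infty\succ0$, and $\sigma\geq0$ is known. We take $d\ge2$ and extend all processes to $t\in\mathbb Z$. These assumptions hold throughout.

**Rank-one systems.** Let $\Sigma_w=bb^\top$. The pair $(A,b)$ is controllable because $\Sigma_\infty\succ0$. Write the characteristic polynomial of $A$ as $\lambda^d-\sum_{k=1}^d\alpha_k\lambda^{d-k}$. Let $W$ have columns $v_0=b$ and $v_k=Av_{k-1}-\alpha_kb$ for $1\le k<d$. Then $W$ is invertible and, with $\mathsf S$ the lower shift matrix,
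$$A=W(\mathsf S+e_1\alpha^\top)W^{-1},\qquad \beta_t=W(\xi_t,\dots,\xi_{t-d+1})^\top .$$
Here $\xi$ is the scalar autoregression with coefficients $\alpha$ and unit innovations. Its covariance operator $\Gamma$ on $\ell^2(\mathbb Z)$ satisfies $cI\preceq\Gamma\preceq CI$. The entries $\gamma_m=(\Gamma^{-1})_{s,s+m}$ vanish for $|m|>d$, and $\gamma_0>0$.

Since $b=We_1$, the block $F=\Pi W\mathsf SW^{-1}$ is a smooth function $F(W)$, unchanged by rescaling $W$. If $\alpha$ is known, the same is true of $A$.

For a $d\times d$ matrix $V$, define the band matrix $B_V$ by
$$(B_V\phi)_t=x_t^\top V(\phi_t,\dots,\phi_{t-d+1})^\top .$$
Put $B=B_W$, $g_t=W^\top x_t=(g_{t,0},\dots,g_{t,d-1})$ and $D=\operatorname{diag}(1+\|x_t\|)$. Then
$$y=B\xi+\epsilon,\qquad \|D^{-1}B_V\|\le\sqrt d\,\|V\|_F .\tag{3}$$

With $\vec\phi_t=(\phi_t,\dots,\phi_{t-d+2})^\top$, the equation $(B\phi)_t=0$ reads $\vec\phi_t=M_t^\top\vec\phi_{t-1}$. Here $M_t^\top$ is the companion matrix with first row $-(g_{t,1},\dots,g_{t,d-1})/g_{t,0}$. This *inverse system* propagates the error made in solving for $\xi$. We call (1) **critical** if zero is one of the $d-1$ Lyapunov exponents of the i.i.d. matrices $M_t$.

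**The method.** In the estimator, rows are indexed by $1,\dots,T$. We start from moment versions of the two regressions of CM:
$$\widehat\Sigma=\frac1{2T}\sum_ty_t^2(x_tx_t^\top-I),\qquad \widehat M=\frac1{T-1}\sum_{t<T}y_ty_{t+1}x_{t+1}x_t^\top,\qquad \widehat A=\widehat M\widehat\Sigma^{-1}.$$
Let $\hat b\hat b^\top$ be the leading eigencomponent of $\widehat\Sigma-\widehat A\widehat\Sigma\widehat A^\top$. Compute $(W,\alpha)$ for the pair $(\widehat A,\hat b)$ and round the entries to multiples of $T^{-1/2}$. This gives the *pilot* $(W_0,\alpha_0)$, with covariance operator $\Gamma_0$.

For $k=0,\dots,T-1$, put $r_k=2^{-k}T^{-1/4}$ and $\varepsilon_k=r_k+\sigma$. Round the entries of $W_k$ to multiples of $r_k$ to get $\overline W_k$, and set $\Omega_k=B_{\overline W_k}B_{\overline W_k}^\top+\varepsilon_k^2D^2$. Then solve the least squares problem
$$W_{k+1}\in\operatorname*{arg\,min}_{V-W_0\perp W_0,\ \|V-W_k\|_F\le r_k}\Big\|\Omega_k^{-1/2}\big(yy^\top-\sigma^2I-B_V\Gamma_0B_{W_0}^\top\big)D^{-1}\Big\|_F .\tag{4}$$
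The output is $\widehat F=F(W_T)$, or zero if a step is undefined. The method uses only the data and $\sigma$.

**Results.** The first theorem shows that rank one is the only case in which the rate can improve.

**Theorem 1.** *Suppose $\operatorname{rank}\Sigma_w\ge2$. For every $\delta>0$ there is $c>0$ such that, for all $T$ and all $\sigma\ge0$, replacing $A$ by any $A'$ with $\|A'-A\|\le cT^{-1/2}$ gives $\mathrm{TV}\le\delta$.*

For a rank-one system and a rate $\mathcal R=\mathcal R(T,\sigma)$ we use two terms. Each requires its condition for every $\delta>0$, all $T\ge C$ and all $0\le\sigma\le c$.

- RCM **attains** $\mathcal R$ if $\|\widehat F-F\|\le C\mathcal R$ with probability at least $1-\delta$.
- $\mathcal R$ is **unbeatable** if there is a system with the same eigenvalues, $\Sigma_w$ and $\sigma$ whose noise-free block satisfies $\|F'-F\|\ge c\mathcal R$, while $\mathrm{TV}\le\delta$.

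In the second case, every estimator has error at least $c\mathcal R/2$ with probability at least $(1-\delta)/2$ under one of the two systems. Define
$$\mathcal R_\kappa=T^{-1/\kappa}+\frac{\sigma^{1-\kappa/2}}{\sqrt T}.$$

**Theorem 2.** *Suppose $\operatorname{rank}\Sigma_w=1$.*

*(a) RCM attains $\log T/T+\sqrt{\sigma\log(1/\sigma)/T}$, where the second term is zero for $\sigma=0$.*

*(b) If the system is critical, RCM attains $\mathcal R_\kappa$ for every $\kappa\in(0,1)$.*

*(c) If it is not critical, $\mathcal R_\kappa$ is unbeatable for some $\kappa\in(0,1)$.*

*(d) In every dimension $d\geq2$ there is a critical system, and for each $\kappa\in(0,1)$ there is a system at which $\mathcal R_\kappa$ is unbeatable.*

By (d), the exponents in (a) are the best that hold for all rank-one systems.

For $d=2$ the exponent has a closed form. Define $\theta\in(-\pi/2,\pi/2)$ by $\sin\theta=\operatorname{tr}F/\|F\|$. When $\|F\|\ne1$, let $\kappa$ be the unique solution in $(0,1)$ of
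$$\frac{\cos(\kappa\theta)}{\cos(\kappa\pi/2)}=\max\big(\|F\|,\|F\|^{-1}\big)^{\kappa}.\tag{5}$$

**Theorem 3.** *Suppose $d=2$ and $\operatorname{rank}\Sigma_w=1$. The system is critical if and only if $\|F\|=1$.*

*(a) If $\|F\|\ne1$ and $\kappa$ solves (5), then $\mathcal R_\kappa$ is attained by RCM and is unbeatable.*

*(b) If $\|F\|=1$, then in the range $\sigma\ge e^{-c\sqrt T/\log T}$ the rate $\sigma\log(1/\sigma)/\sqrt T$ is attained by RCM and is unbeatable.*

*(c) Let $\|F\|=1$, $\sigma=0$, $\delta>0$ and $T\ge C$. Maximum likelihood over a sufficiently fine grid around the pilot estimates $F$ within $e^{-c\sqrt T}$ with probability at least $1-\delta$. Conversely, there is a system with the same eigenvalues and $\Sigma_w$ such that $\|F'-F\|\ge e^{-C\sqrt T}$ and $\mathrm{TV}\le\delta$.*

In example (2) we have $\theta=0$, and $\kappa=1/2$ solves (5) for $a=1/2$ and $a=2$. The optimal rate there is $T^{-2}+\sigma^{3/4}/\sqrt T$. As $a$ runs through $(0,1)$, every exponent $1/\kappa>1$ occurs.

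No such gain is possible for $\alpha$. Even if $\xi_{2-d},\dots,\xi_T$ are revealed, changing $\alpha$ to a nearby $\alpha'$ with $W$ fixed has Kullback–Leibler divergence at most $CT\|\alpha-\alpha'\|^2$.

## 3 A meta-analysis through nearly noiseless combinations of labels

Both bounds depend on combinations $\sum_tz_ty_t$ whose variance given the covariates is small.

### 3.1 Lower bounds

Let $K$ be the conditional covariance of $(y_1,\dots,y_T)$ given $x$. Define
$$Q=\sum_{t=1}^T\|x_t\|^2(K^{-1})_{tt},\qquad Y^2=\sup_z\frac{\|x_0\|^2z_0^2}{\operatorname{Var}(\sum_tz_ty_t\mid x)},$$
where $z\neq 0$ ranges over finitely supported sequences on $\mathbb Z$.

**Lemma 1.** *Let $\Sigma_w=GG^\top$, and let $(A',G')$ be within distance $r\le c$ of $(A,G)$. Then*
$$\mathrm{TV}\le\mathbb E\min(1,Cr\sqrt Q)\le C\sqrt{T\,\mathbb E\min(1,r^2Y^2)} .$$

*Proof.* Write $y=R\eta+\epsilon$ with $\eta$ standard Gaussian and $R_{ts}=x_t^\top A^{t-s}G$ for $s\le t$. Stability gives $\sum_k\|A'^kG'-A^kG\|\le Cr$. Hence $U=K^{-1/2}(R'-R)$ satisfies $\|U\|_F\le Cr\sqrt Q$. The operator $V=K^{-1/2}R$ has norm at most one, and
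$$E:=K^{-1/2}K'K^{-1/2}-I=UV^\top+VU^\top+UU^\top .$$
If $\|E\|_F\le1/2$, the conditional divergence is at most $\|E\|_F^2/2$. By Pinsker's inequality, the conditional total variation is therefore always at most $\min(1,2\|E\|_F)\le\min(1,6\|U\|_F)$. Averaging over $x$ gives the first bound.

Each term of $Q$ is at most a time shift of $Y^2$. The second bound follows from Jensen's inequality and the subadditivity of $\min(1,\cdot)$. ∎

For rank-one systems we always use the alternative
$$A'=(I+r\Pi)A(I+r\Pi)^{-1},\qquad b'=b.\tag{6}$$
It satisfies $(F'-F)b=r\Pi Ab$, and $\Pi Ab\ne0$ by controllability. So $\|F'-F\|\ge cr$.

**Corollary 1.** *Let $\operatorname{rank}\Sigma_w=1$ and $\kappa\in(0,1)$. Suppose $\phi\in\ell^2(\mathbb Z)$ is a function of $(x_t)_{t\ne0}$ such that $(B\phi)_t=0$ for $t\ne0$, the vector $f=(\phi_0,\dots,\phi_{1-d})$ has norm one, and $\mathbb P(\|\phi\|>u)\le Cu^{-\kappa}$. Then $\mathcal R_\kappa$ is unbeatable.*

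*Proof.* We have $z_0g_0^\top f=\langle B^\top z,\phi\rangle$ and $\operatorname{Var}(\sum z_ty_t\mid x)\ge c\|B^\top z\|^2+\sigma^2\|z\|^2$. Hence
$$Y\le C\min(Y',\|x_0\|/\sigma),\qquad Y'=\|\phi\|\,\|x_0\|/|g_0^\top f| .$$
Given $\phi$, the ratio $\|x_0\|/|g_0^\top f|$ has a bounded $\kappa$-th moment. Thus $\mathbb P(Y'>u)\le Cu^{-\kappa}$, and $\mathbb E\min(Y',v)^2\le Cv^{2-\kappa}$ for all $v>0$. Since $Y'$ is independent of $\|x_0\|$,
$$\mathbb E\min(1,r^2Y^2)\le C\min(r^\kappa,r^2\sigma^{\kappa-2}).$$
Apply Lemma 1 to (6) with $r=c\mathcal R_\kappa$. ∎

### 3.2 Upper bounds

A combination with small variance is useful only if it reacts to every error in $W$ other than rescaling. The next lemma, proved in Appendix A, guarantees this.

**Lemma 2.** *There is $L=L(d)\geq 2d$ such that the following holds almost surely. For every matrix $\Delta\notin\mathbb RW$, the linear map that sends $(z_1,\dots,z_L,\phi_{2-d},\dots,\phi_L)$ to*
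$$\big((B^\top z)_s\big)_{1\le s\le L-d+1},\quad\big((B\phi)_t\big)_{1\le t\le L},\quad\big((\Gamma^{-1}\phi-B_\Delta^\top z)_s\big)_{2\le s\le L-d}\tag{7}$$
*is injective.*

The map depends on the covariates only through $x_1,\dots,x_L$. Call an interval $J$ of length $L$ a *$C_0$-good window* if $\|x_t\|\le C_0$ on $J$ and the translate of (7) to $J$ has least singular value at least $1/C_0$ for all unit $\Delta\perp W$. By Lemma 2 and compactness, the probability of this tends to one as $C_0\to\infty$.

Call an interval **$\varepsilon$-resonant** (with constant $C_0$) if it contains a $C_0$-good window $J$ and supports a vector $z$ with
$$\|z_J\|=1,\qquad\|B^\top z\|\le C_0\varepsilon,\qquad\|Dz\|\le C_0 .\tag{8}$$
This depends only on the covariates in the interval.

**Lemma 3.** *Suppose that, for a fixed $C_0$ and all small $\varepsilon$, an interval of length $\lceil\ell(\varepsilon)\rceil$ is $\varepsilon$-resonant with probability at least $1/2$. Put $s_k=(r_k/\varepsilon_k)\sqrt{T/\ell(\varepsilon_k)}$. Then for $T\ge C$, $\sigma\le c$ and $j\le T$,*
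$$\mathbb P\big(\|\widehat F-F\|>Cr_j\big)\le\frac\delta2+C\sum_{k<j}e^{-cs_k}.$$

*Proof.* **The pilot.** Given $\beta$, the terms averaged in $\widehat\Sigma$ and $\widehat M$ are independent at distance two or more, with means $\beta_t\beta_t^\top$ and $\beta_{t+1}\beta_t^\top$. These means have geometrically decaying covariances. So $\widehat\Sigma$ and $\widehat M$ are unbiased for $\Sigma_\infty$ and $A\Sigma_\infty$, with variance $O(1/T)$. The remaining operations before rounding are locally smooth.

Hence, with probability at least $1-\delta/2$, the pilot is within $CT^{-1/2}$ of $(\pm W,\alpha)$. There are at most $C$ such grid values. Fix one. The sign of $W$ does not affect the law of the data, so take it positive. Let $W^\circ=\lambda W$ satisfy $W^\circ-W_0\perp W_0$. Then $\lambda=1+O(T^{-1/2})$ and $\|W_0-W^\circ\|_F\le r_0$.

We show inductively that $\|W_k-W^\circ\|_F\le r_k$. Under this hypothesis $\overline W_k$ is one of at most $C$ grid points within $dr_k$ of $W^\circ$. By a union bound we may treat it, and the pilot, as deterministic. Write the objective in (4) as $\|R-X[V-W^\circ]\|_F$, where $R$ is the residual at $W^\circ$ and
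$$X[\Delta]=\Omega_k^{-1/2}B_\Delta\Gamma_0B_{W_0}^\top D^{-1},\qquad\Delta\perp W_0 .$$
Let $P$ project onto the range of $X$. Since $W^\circ$ is feasible,
$$\|X[W_{k+1}-W^\circ]\|_F\le2\|PR\|_F .\tag{9}$$

**The noise.** By (3), $\|\Omega_k^{-1/2}B_{W^\circ}\|\le1+Cr_k/\varepsilon_k\le C$. Therefore
$$\mathbb E[R\mid x]=\Omega_k^{-1/2}B_{W^\circ}\big(\lambda^{-1}\Gamma B^\top-\Gamma_0B_{W_0}^\top\big)D^{-1}$$
has operator norm $O(T^{-1/2})$ and Frobenius norm $O(1)$.

Given $x$, the vectors $\Omega_k^{-1/2}y$ and $D^{-1}y$ are jointly Gaussian with covariances of bounded norm. Each of the fewer than $d^2$ coordinates of $P(R-\mathbb E[R\mid x])$ is thus a centered Gaussian quadratic form with bounded variance. Hence $\mathbb P(\|PR\|_F>u\mid x)\le Ce^{-cu}$.

**The design.** Let $z,J$ satisfy (8) with $\varepsilon=\varepsilon_k$, and let $\Delta\perp W_0$ have norm one. In the last two blocks of (7), replace $B$ and $\Gamma$ by $B_{W_0}$ and $\Gamma_0$. These changes, and the distance from $\Delta$ to $W^\perp$, are $O(T^{-1/2})$. So the least singular value stays above $1/(2C_0)$.

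Take $\phi=\Gamma_0B_\Delta^\top z$. The third block vanishes, and the first has norm at most $C_0\varepsilon_k$, which is small. Hence
$$\|(B_{W_0}\Gamma_0B_\Delta^\top z)_J\|\ge c .\tag{10}$$
Also $z^\top\Omega_kz\le C\varepsilon_k^2$, by (3) and (8). The inequality $\|\Omega_k^{-1/2}v\|^2\ge(z^\top v)^2/z^\top\Omega_kz$ now shows that the columns of $X[\Delta]$ indexed by $J$ have total squared norm at least $c/\varepsilon_k^2$.

By a Chernoff bound, $[1,T]$ contains $cT/\ell(\varepsilon_k)$ disjoint resonant intervals, except with probability $Ce^{-cs_k^2}$. On that event $\|X[\Delta]\|_F\ge c(s_k/r_k)\|\Delta\|_F$ for all $\Delta\perp W_0$.

By (9), the induction step therefore fails with probability at most $Ce^{-cs_k}$. If the first $j$ steps succeed, the constraints in (4) give $\|W_T-W^\circ\|_F\le3r_j$. Since $F(W^\circ)=F$, the lemma follows. ∎

**Corollary 2.** *If $\ell(\varepsilon)=C\varepsilon^{-\kappa}$ with $\kappa\in(0,1)$, RCM attains $\mathcal R_\kappa$. If $\ell(\varepsilon)=C\varepsilon^{-1}\log(1/\varepsilon)$, it attains the rate of Theorem 2(a). If $\ell(\varepsilon)=C\log^2(1/\varepsilon)$, it attains the rate of Theorem 3(b) in the range stated there.*

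*Proof.* Let $j$ be the last index for which $r_j$ exceeds a large constant multiple of the claimed rate. Then $j\le T$. In the first two cases $s_j$ is large, and $s_k/s_{k+1}$ is at least $2^{\kappa/2}$ and $2^{1/2}$ respectively. So the sum in Lemma 3 is small.

In the third case, $s_k\ge c\min(1,r_k/\sigma)\sqrt T/\log(1/\sigma)$. At most $\sqrt T$ indices have $r_k\ge\sigma$, and each contributes $O(1/T)$. The other terms are summed as before. ∎

## 4 Related work

The closest work is [1], from which we take the model and the idea of regressing products of labels. Rao et al. [2] and Dalle and De Castro [3] prove lower bounds of order $T^{-1/2}$ for autoregressions observed through random projections or random coordinates. The bound of [3] has the factor $\lambda_{\min}(\Sigma_w)+\sigma^2$, so it vanishes for singular process noise and exact observations. Theorem 1 survives this degeneration in model (1), and Theorem 2 describes the one case where no root-$T$ lower bound on $F$ can hold. We know of no earlier rate faster than $T^{-1/2}$ for the stable Gaussian model (1).

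With constant coefficients, a moving average parameter can be estimated at rate $1/T$ at a unit root [4]. Criticality plays the role of that unit root here. With Gaussian covariates, however, the rate $\log T/T$ is already available at every rank-one system.

The small singular values of random band matrices such as $B$ have a long history. The density $1/\log^2\varepsilon$ in the critical bidiagonal case is Dyson's singularity [5]. Kotowski and Virág [6] proved it for general weights by counting wells of a random walk, and they found the scale $e^{-\Theta(\sqrt T)}$ of the least singular value. Appendix D uses the same picture, which also underlies Sinai's walk [7]. Power laws away from criticality, and the role of a zero Lyapunov exponent in wider strips, are known in physics [8]. Our contribution is to derive estimation rates from these phenomena, with a single estimator that handles all directions and all Lyapunov spectra.

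Rounding a preliminary estimate is Le Cam's device. The exponential rescaling in Appendix C.2 is the imaginary gauge transformation of Hatano and Nelson [9]. The small-moment argument in Appendix C.3 is standard for random matrix products [10].

## 5 Conclusion and open questions

For a fixed system under the assumptions of [1] with $d\geq2$, part of the transition matrix can be estimated faster than $T^{-1/2}$ precisely when the process noise has rank one and the observations are exact. For $d=2$, the same exponent $\kappa$ controls both that rate and the cost of small observation noise. Three questions remain.

- For $d\ge3$, what is the exact exponent at a noncritical system?
- Is the critical rate $e^{-\Theta(\sqrt T)}$ in every dimension?
- How does the error behave when $\Sigma_w$ is only close to rank one?

## A Proof of Lemma 2

We count dimensions of semialgebraic sets. The array $g=(g_{t,k})$ has a density, so we may assume that it has no zero entry. The first two blocks of (7) give the recurrences
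$$\sum_kg_{s+k,k}z_{s+k}=0,\qquad\sum_kg_{t,k}\phi_{t-k}=0 .\tag{11}$$
Each has a solution space of dimension $d-1$, and a nonzero solution has no $d-1$ consecutive zeros.

**Step 1.** We claim the following for almost every $g$. If $z\ne0$ solves the first recurrence and $\chi\in\mathbb R^d$ is not a constant vector, then
$$\sum_k\chi_kg_{u+k,k}z_{u+k}=0\tag{12}$$
holds for at most $2d^2$ indices $u\in[1,L-d+1]$.

Fix the zero set of $z$, of size $j$. Fix also $i$ indices $u$ at which (12) holds and $z_u,\dots,z_{u+d-1}$ are all nonzero. The vectors $(g_{u+k,k})_k$ consist of disjoint sets of variables. For given $(z,\chi)$, we therefore have $L-d+1+i$ independent linear conditions on $g$.

The pair $(z,\chi)$ has $L-j+d$ parameters, so the admissible $g$ form a null set when $i+j\ge2d$. Otherwise, (12) holds at no more than $i+dj\le2d^2$ indices.

**Step 2.** Fix such a $g$ and rescale it to $g^\lambda_{t,k}=g_{t,k}\lambda_{t-k}$, with all $\lambda_s>0$. Write $\Delta^\top x_t=Hg_t$. The condition $\Delta\notin\mathbb RW$ says that $H$ is not a multiple of the identity.

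Suppose $(z,\phi)\neq0$ lies in the kernel of (7) for $g^\lambda$, and put $\psi_s=\lambda_s\phi_s$. Then $(z,\psi)$ solves (11) for $g$, and for $2\le s\le L-d$,
$$\sum_{|m|\le d}\gamma_m\psi_{s+m}\lambda_{s+m}^{-1}=\sum_{j,k}H_{jk}\,g_{s+j,k}\,z_{s+j}\,\lambda_{s+j-k}.\tag{13}$$
For fixed $(z,\psi,H)$, call $s$ *active* if (13) is not an identity in $\lambda$.

Some diagonal $\chi=(H_{k+m,k})_{0\le k<d}$, padded with zeros, is not constant. The coefficient of $\lambda_{s+m}$ in (13) is the sum in (12) at $u=s+m$. So if $z\ne0$, Step 1 shows that all but $O(d^2)$ indices are active. If $z=0$, every $s$ with $\psi_s\ne0$ is active, because $\gamma_0>0$.

For large $L$, we can in either case pick $d^2+2d$ active indices more than $2d$ apart. Their equations involve disjoint variables, so they confine $\lambda$ to a set of codimension at least $d^2+2d$. The triple $(z,\psi,H)$ has only $d^2+2d-2$ parameters. Hence the lemma holds at $g^\lambda$ for almost every $\lambda$. Since $g\mapsto g^\lambda$ is a linear isomorphism, Fubini's theorem finishes the proof. ∎

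## B Proof of Theorem 1

By Lemma 1 it suffices to prove $\mathbb EY^2<\infty$. We may take $\sigma=0$, since $Y$ decreases in $\sigma$.

Write $w_t=G\eta_t$, where $G$ has full column rank $p\ge2$ and $\eta_t$ is standard Gaussian. The pair $(A,G)$ is controllable. Brunovský's theorem [11] gives invertible matrices $W,U$ and a matrix $\Phi$ with two properties. First, $W^{-1}(A+G\Phi)W$ is a direct sum of $p$ lower shifts of sizes $n_1\ge\dots\ge n_p\ge1$. Second, $W^{-1}GU$ feeds the first coordinate of each block.

Put $\xi_{t+1}=U^{-1}(\eta_t-\Phi\beta_t)\in\mathbb R^p$. Then $W^{-1}\beta_t$ has coordinates $\xi^i_{t-k}$ for $0\le k<n_i$. The white noise $\eta$ is a finite moving average of $\xi$, so the spectral density of $\xi$ is bounded below. With $W^\top x_t=(g^i_{t,k})$,
$$\operatorname{Var}\Big(\sum_tz_ty_t\,\Big|\,x\Big)\ge c\sum_{i,s}f^i_s(z)^2,\qquad f^i_s(z)=\sum_{k<n_i}g^i_{s+k,k}z_{s+k}.$$
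If $n_1=1$, this gives $Y\le C$. Assume $n_1\ge2$, and let $Z$ be the supremum of $|z_0|$ over finitely supported $z$ with all $|f^i_s(z)|\le1$. Then $Y\le C\|x_0\|Z$. By Hölder's inequality it is enough to prove $\mathbb P(Z>u)\le Cu^{-3}$ for large integers $u$.

If $Z>u$, there is such a $z$ with $z_0=u$. Round it to an integer vector $\bar z$. Then for all $i,s$,
$$|f^i_s(\bar z)|\le1+\sum_k|g^i_{s+k,k}| .\tag{14}$$
Fix a large integer $\mu\le u$, and call $t$ *large* if $|\bar z_t|\ge\mu$. Let $I$ be the interval spanned by the large sites that are connected to $0$ through large sites by steps of length at most $d$. The $d$ sites on either side of $I$ are not large. If $|I|=j$, then $I$ has at least $(j-1)/d$ large sites besides $0$.

To each $t\in I$ assign the constraint (14) with $(i,s)=(2,t)$. Also assign $(1,t)$ if $t\ge0$, and $(1,t-1)$ if $t\le0$. Each constraint assigned to $t$ contains $\bar z_t$, and different constraints involve disjoint entries of $g$. Site $0$ receives three constraints and every other site receives two.

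At a cost of a factor $C^j$, we may replace the law of the relevant $g_t$ by $\mathcal N(0,\|W\|^2I)$. The constraints then become independent. Splitting a Gaussian vector into its components along and orthogonal to the coefficient vector shows that each constraint assigned to $t$ has probability at most $C/(1+|\bar z_t|)$.

Now sum over $I$, over the values of $\bar z$ on its two margins, and over the values in $I$. Using $\sum_{n\in\mathbb Z}(1+|n|)^{-2}\le3$ and $\sum_{|n|\ge\mu}(1+|n|)^{-2}\le2/\mu$, we get
$$\mathbb P(Z>u)\le(2\mu)^{2d}u^{-3}\sum_{j\ge1}jC^j(2/\mu)^{(j-1)/d}.$$
Here $C$ does not depend on $\mu$, so the series converges for large $\mu$. ∎

## C Proof of Theorem 2

If $q_t=M_tq_{t+1}$ and $z_t=-(q_{t+1})_1/g_{t,0}$, then
$$z_tg_t=(0,q_t)-(q_{t+1},0).\tag{15}$$
Therefore $z_t(B\phi)_t=q_t^\top\vec\phi_{t-1}-q_{t+1}^\top\vec\phi_t$ for every $\phi$. If (15) holds on $[i,j]$, telescoping gives
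$$\|B^\top(z\mathbf 1_{[i,j]})\|\le\|q_i\|+\|q_{j+1}\| .\tag{16}$$
An error in (15) at one site adds its norm to this bound. Equation (15) also gives
$$|(Dz)_t|\le C(1+\|x_t\|^{-1})(\|q_t\|+\|q_{t+1}\|).\tag{17}$$
Iterating (15) expresses $q_t$ linearly in $z_t,\dots,z_{t+d-2}$, and also in $z_{t-d+1},\dots,z_{t-1}$. The coefficients are, up to sign, entries of the corresponding $g$'s.

The norms $\|M_t^{\pm1}\|$ have finite moments of all orders in $(0,1)$, so the two-sided Oseledets theorem applies. By Borel–Cantelli, $\|x_t\|^{-1}$ grows subexponentially.

### C.1 Part (a)

The critical case follows from part (b), so assume that no exponent is zero. Let $V^+$ be the space of $q_1$ whose continuation decays as $t\to+\infty$. Let $V^-$ be the space of $q_0$ whose continuation decays as $t\to-\infty$. Neither depends on $x_0$, and their dimensions sum to $d-1$.

There are $\gamma,C_1>0$ and an event of probability at least $1/2$, independent of $x_0$, on which the following hold. The windows $[-L,-1]$ and $[1,L]$ are $C_1$-good, and continuations of unit vectors in $V^\pm$ satisfy $\|q_t\|+|(Dz)_t|\le C_1e^{-\gamma|t|}$. Condition on covariates $(x_t)_{t\neq0}$ in this event, and consider the map $(q_0,q_1)\mapsto(0,q_0)-(q_1,0)$ on $V^-\times V^+$.

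If it has a nonzero kernel, we can solve (15) at $t=0$ with $z_0=0$. Otherwise its image is a hyperplane. With probability at least $c\varepsilon$, the vector $g_0$ lies within $\varepsilon$ of this hyperplane and $1\le\|g_0\|\le2$. In both cases, after rescaling, (15) holds at $t=0$ with error at most $2\varepsilon$, with $\|q_0\|+\|q_1\|=1$ and with $|(Dz)_0|\le C$.

Truncate $z$ to $[-n,n]$, where $n=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$. Then $\|Dz\|\le C$, and $\|B^\top z\|\le C\varepsilon$ by (16). One of $q_0,q_1$ has norm at least $1/2$, so $\|z_J\|\ge c$ on one of the two good windows.

Thus $[-n,n]$ is resonant with probability at least $c\varepsilon$. Concatenating $C/\varepsilon$ independent copies gives $\ell(\varepsilon)=C\varepsilon^{-1}\log(1/\varepsilon)$, and Corollary 2 applies.

### C.2 Part (b)

A zero exponent gives, almost surely, a nonzero solution of (15) on $\mathbb Z$ such that $Dz$ grows subexponentially in both directions. It satisfies $B^\top z=0$ and $z_{[1,L]}\ne0$. For small $\gamma>0$, define
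$$g'_{t,k}=e^{\gamma(|t|-|t-k|)}g_{t,k},\qquad z'_t=e^{-\gamma|t|}z_t .$$
Let $B',D'$ be built from the covariates $x'_t=W^{-\top}g'_t$. Then $(B'^\top z')_s=e^{-\gamma|s|}(B^\top z)_s=0$, and $|(D'z')_t|=O(e^{-\gamma|t|/2})$ almost surely. The window $[1,L]$ is almost surely good for $x'$ with some finite constant.

Let $n=\lceil2\gamma^{-1}\log(1/\varepsilon)\rceil$ and truncate $z'$ to $[-n,n]$. By (3), this creates an error $O(\varepsilon)$ in $B'^\top z'$. So for some $C_0$ depending on $\gamma$ but not on $\varepsilon$, the interval is resonant for $x'$ with probability at least $1/2$.

The $g'_t$ are independent centered Gaussians whose covariances are within $C\gamma$ of that of $g_t$. The divergence between the two laws on $[-n,n]$ is therefore at most $Cn\gamma^2$, with $C$ independent of $\gamma$. If $p$ is the probability of resonance for $x$, data processing gives
$$\tfrac12\log(1/p)\le Cn\gamma^2+\log2 .$$
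Hence $p\ge c\varepsilon^{C\gamma}$. For any $\kappa>0$, taking $\gamma$ small and concatenating gives $\ell(\varepsilon)=C\varepsilon^{-\kappa}$. Apply Corollary 2.

### C.3 Part (c)

For the inverse system, let $E_t^+$ be the space of $\vec\phi_t$ that decay forwards in time, and $E_t^-$ the space that decay backwards. Their dimensions sum to $d-1$. The requirements $\vec\phi_0\in E_0^+$ and $\vec\phi_{-1}\in E_{-1}^-$ impose $d-1$ linear conditions on $(\phi_0,\dots,\phi_{1-d})$, none involving $x_0$. Choose a unit solution and extend it in both directions. By Corollary 1, it suffices to show that $\mathbb E\|\phi\|^\kappa<\infty$ for some $\kappa\in(0,1)$.

We treat positive times, since negative times are symmetric. Let $k=\dim E_0^+$, which we may assume positive, and let $\Psi_n=M_1^{-\top}\cdots M_n^{-\top}$. This product is independent of $E_n^+$, maps it onto $E_0^+$, and has $k$ positive Lyapunov exponents.

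Products of $d-1$ companion matrices fill a neighborhood of the identity. Indeed, near the recursion $\phi_t=\phi_{t-d+1}$, each new coordinate can be any linear form in the initial state. Hence the semigroup generated by the support of $M_t^{\top}$, or of $M_t^{-\top}$, contains all matrices of positive determinant. It acts strongly irreducibly on every exterior power.

Furstenberg's theorem [10, Cor. III.3.4] states that, for strongly irreducible i.i.d. products whose factors and inverse factors have integrable log-norms, the expected growth rate of a unit vector converges to the top exponent uniformly in the vector. Let $V$ be a $k$-dimensional subspace with unit $k$-vector $\omega$. The least singular value of $\Psi_n$ on $V$ satisfies
$$s_{\min}(\Psi_n|V)\ge\frac{\|(\wedge^k\Psi_n)\omega\|}{\|\wedge^{k-1}\Psi_n\|}.$$
Since the $k$-th exponent is positive, $\inf_V\mathbb E\log s_{\min}(\Psi_n|V)>0$ for some $n$.

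This logarithm has an exponential moment bounded uniformly in $V$. So for small $\kappa$,
$$\sup_V\mathbb E\,s_{\min}(\Psi_n|V)^{-\kappa}<1 .$$
Apply this to consecutive blocks of length $n$, conditioning each time on the later covariates. It follows that $\mathbb E\|\vec\phi_t\|^\kappa$ decays geometrically, as required.

### C.4 Part (d)

Take $A=a\mathsf S$ with $a>0$, and $b=e_1$. Then $W=\operatorname{diag}(1,a,\dots,a^{d-1})$. The matrix $M_t$ is conjugate, by a fixed diagonal matrix, to $a$ times its value at $a=1$. All exponents are thus shifted by $\log a$, and some $a$ is critical.

Next, set $\phi_t=0$ for $t<0$ and $\phi_0=1$, and solve $(B\phi)_t=0$ for $t\ge1$. A ratio of independent standard Gaussians has absolute $\kappa$-th moment $1/\cos(\kappa\pi/2)$, so
$$\mathbb E|\phi_t|^\kappa\le\frac1{\cos(\kappa\pi/2)}\sum_{k=1}^{d-1}a^{k\kappa}\,\mathbb E|\phi_{t-k}|^\kappa .$$
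For small $a$ these moments are summable, and Corollary 1 applies. ∎

## D Proof of Theorem 3

Rotate coordinates so that $b$ is parallel to $e_1$, and let $(a_1,a_2)$ be the second row of $A$. Controllability gives $a_1\ne0$. The matrix $M_t$ is the scalar $m_t=a_2-a_1x_{t,2}/x_{t,1}$, a Cauchy variable.

Evaluating the harmonic function $\operatorname{Re}(-i\zeta)^s$ at $\zeta=a_2+i|a_1|$ by the Poisson formula gives
$$\mathbb E|m_t|^s=\|F\|^s\frac{\cos(s\theta)}{\cos(s\pi/2)}\qquad(|s|<1).$$
Thus $\mathbb E\log|m_t|=\log\|F\|$, which identifies the critical systems. The moment function is strictly convex and diverges at $\pm1$. So (5) has a unique solution. It satisfies $\mathbb E|m_t|^\kappa=1$ if $\|F\|<1$, and $\mathbb E|m_t|^{-\kappa}=1$ if $\|F\|>1$. Note also that the radii $\|x_t\|$ are independent of the sequence $(m_t)$.

We use the gambler's ruin estimate [13, Thm. 5.1.7]. A nondegenerate centered random walk with finite variance, started at $v\in(0,h)$ with $h\geq1$, leaves $(0,h)$ through the top with probability of order $(1+v)/h$.

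### D.1 Upper bounds in (a) and (b)

Put $h=\log(1/\varepsilon)$, and let $S$ be a random walk with steps distributed as $\log|m_t|$ or as $-\log|m_t|$. Say that $S$ *succeeds* if it enters $(-\infty,-h]$ before visiting $[0,\infty)$ at a positive time. Let $\tau$ be the entrance time, and $u(v)$ the success probability from $v\le0$. There are three cases.

- With negative drift, $u(0)\ge c$.
- With zero drift, gambler's ruin gives $u(0)\ge c/h$ and $u(v)\le C(1+|v|)/h$.
- With positive drift, $e^{-\kappa S_j}$ is a martingale, so $u(v)\le e^{-\kappa(h+v)}$. Tilt the law by this martingale. The tilted walk has negative drift, stays negative forever with positive probability, and has overshoot of bounded mean by Lorden's inequality. Hence $u(0)\ge ce^{-\kappa h}$.

In each case $u(v)\le Ce^{\kappa'|v|}u(0)$ for some $\kappa'<1$. This has two consequences, both uniform in $h$. First, the Markov property gives
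$$\mathbb E\Big[\sum_{j\le\tau}e^{S_j}\,\Big|\,\text{success}\Big]\le C\sum_{j\ge0}\mathbb E\big[e^{(1-\kappa')S_j};\,S_1,\dots,S_j<0\big]\le C.\tag{18}$$
For the last step, the duality lemma [14, XII.2] identifies the occupation measure in the sum with the renewal measure of the descending ladder heights. That measure gives bounded mass to unit intervals.

Second, given success, the first $L$ covariates have density at most $C\prod_{t\le L}\max(|m_t|,|m_t|^{-1})^{\kappa'}$ with respect to their original law. This bound is integrable. So for large $C_0$ they form a good window with conditional probability at least $3/4$.

Let $q\neq0$ solve $q_t=m_tq_{t+1}$. Call $s$ a *peak* if both walks $j\mapsto\log|q_{s\pm j}/q_s|$ succeed, at times $\tau_\pm$. These walks are independent and have opposite drifts. A site is therefore a peak with probability at least $p$, where $p=c\varepsilon^\kappa$ if $\|F\|\neq1$ and $p=c/h^2$ if $\|F\|=1$.

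At a peak, normalize $|q_s|=1$ and restrict the vector $z$ of (15) to $[s-\tau_-,s+\tau_+-1]$. Then $\|B^\top z\|\le2\varepsilon$ by (16), and $|z_sg_{s,1}|=1$. By (17), (18) and $\mathbb E\|x_t\|^{-1}<\infty$, the conditional mean of $\|Dz\|$ is bounded. So with conditional probability at least $1/2$, the union of this interval and $[s,s+L-1]$ is resonant.

No other peak $s'$ lies strictly between $s-\tau_-$ and $s+\tau_+$. The walk from $s'$ towards $s$ would reach a positive value before falling to $-h$. Keeping every $(L+1)$-th resonant peak therefore gives disjoint resonant intervals. By the ergodic theorem their frequency is at least $cp$.

Let $\nu$ be the least $n$ for which $[1,n]$ is resonant. Cutting the half-line greedily into resonant intervals produces i.i.d. lengths distributed as $\nu$, and yields at least as many intervals as any disjoint family. Hence $\mathbb E\nu\le C/p$. By Markov's inequality we may take $\ell(\varepsilon)=C/p$, and Corollary 2 gives both upper bounds.

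### D.2 Lower bounds

**Part (a).** Let $\|F\|<1$. Take $\phi_t=0$ for $t<0$ and $\phi_t=m_1\cdots m_t$ for $t\ge0$. The Kesten–Goldie theorem [12, Thm. 4.1] gives $\mathbb P(\sum_t|\phi_t|>u)\le Cu^{-\kappa}$ provided that $\mathbb E|m_t|^\kappa=1$, $\mathbb E|m_t|^\kappa\log^+|m_t|<\infty$ and $\log|m_t|$ is nonarithmetic. All three conditions hold, so Corollary 1 applies. If $\|F\|>1$, set $\phi_t=0$ for $t\ge0$ and $\phi_{-1}=1$, and solve backwards.

**Part (b).** Put $h=\log(1/\sigma)$ and $S_j=\sum_{t=1}^j\log|m_t|$. By Lemma 1 it suffices to show that $\sigma^2\mathbb EY^2\le C/h^2$. We have $\sigma Y\le C\|x_0\|\sup|z_0|$, where the supremum is over $\|z\|\le1$ and $\|B^\top z\|\le\sigma$.

Iterating $z_tg_{t,0}=(B^\top z)_t+m_{t+1}z_{t+1}g_{t+1,0}$, and using $|z_0|\le1$, gives
$$|z_0|\le(1+|g_{0,0}|^{-1})R_+,\qquad R_+=\min\Big\{1,\ \inf_{j\ge1}\Big(\sigma\sum_{i<j}e^{S_i}+\|g_j\|e^{S_j}\Big)\Big\}.$$
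Let $\nu$ be the exit time of $S$ from $(-h/2,h/2)$, and let $j$ minimize $S$ on $[0,\nu]$. Then $R_+\le\sqrt\sigma\,\nu+C(1+\|x_j\|)e^{S_j}$. We have $\mathbb E\nu\le Ch^2$, and gambler's ruin gives $\mathbb P(S_j>-v)\le C(1+v)/h$. Hence $\mathbb ER_+^{1/4}\le C/h$.

The backward recursion gives $|z_0|\le(1+|g_{0,1}|^{-1})R_-$, with the same moment bound. The variables $R_+$, $R_-$ and $x_0$ are independent. Since $z_0^2\le|z_0|^{1/2}$,
$$\sigma^2\mathbb EY^2\le C\,\mathbb ER_+^{1/4}\;\mathbb ER_-^{1/4}\;\mathbb E\Big[\|x_0\|^2\prod_{k=0,1}(1+|g_{0,k}|^{-1})^{1/4}\Big]\le\frac C{h^2}.$$

**Part (c).** Solving $B\phi=e_t$ forwards on the rows $1,\dots,T$ gives
$$(K^{-1})_{tt}\le C\|\phi\|^2\le CT\,g_{t,0}^{-2}\exp\big(4\max_{j\le T}|S_j|\big).$$
By Kolmogorov's inequality and a union bound, $\max_j|S_j|\le C\sqrt T$ and $\max_t\|x_t\|/|g_{t,0}|\le CT$ with probability at least $1-\delta/8$. On this event $Q\le e^{C\sqrt T}$. Lemma 1 therefore yields a constant $C_1$ such that, for large $T$,
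$$\text{every perturbation of }(A,b)\text{ of size }O(e^{-C_1\sqrt T})\text{ has }\mathrm{TV}\le\delta/4.\tag{19}$$
Apply this to (6).

### D.3 Upper bound in (c)

Maximize the likelihood over pairs $(V,\alpha')$ that lie within $T^{-1/4}$ of the pilot and whose six entries are multiples of $e^{-C_1\sqrt T}$. Output $F(V)$.

By (19), at a cost of $\delta/4$ we may suppose that the data come from the grid point nearest to $(W,\alpha)$. Let $K_*$ be its conditional covariance. Except with probability $\delta/4$, this point is a candidate up to the sign of $W$, and all candidates lie within $2T^{-1/4}$ of $(\pm W,\alpha)$. There are at most $e^{6C_1\sqrt T}$ grid points in that region.

Let $\varepsilon=e^{-\gamma\sqrt T}$ with $\gamma<C_1$ small. By Appendix D.1, with probability at least $1-\delta/4$ there are $N\ge c/\gamma^2$ disjoint, nonadjacent $\varepsilon$-resonant intervals in $[1,T]$. Here and below the constants do not depend on $\gamma$. Condition on such covariates, and let $z^1,\dots,z^N$ be the vectors from (8).

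Consider a grid point in the region with $V=\lambda W+\Delta$, where $\Delta\perp W$ and $\|\Delta\|_F\ge\sqrt\varepsilon$. Let $K'$ be its conditional covariance. The argument for (10), with $(W,\Gamma)$ in place of $(W_0,\Gamma_0)$, gives $\|B_\Delta^\top z^i\|\ge c\|\Delta\|_F$. Hence $\|B_V^\top z^i\|\ge c\sqrt\varepsilon$. For any fixed $V$, the vectors $B_V^\top z^i$ have disjoint supports. So for $z=\sum_iv_iz^i$,
$$z^\top K'z\ge c\varepsilon\|v\|^2,\qquad z^\top K_*z\le C\varepsilon^2\|v\|^2 .$$
Thus at least $N$ of the eigenvalues $\mu_i$ of $K_*^{-1}K'$ exceed $c/\varepsilon$.

Apply Markov's inequality to the square root of the likelihood ratio. The probability that this grid point has likelihood at least that of the generating point is at most
$$\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\le(C\varepsilon)^{N/4}\le e^{-c\sqrt T/\gamma}$$
for large $T$. For small $\gamma$, the sum over all such grid points is at most $\delta/4$. Outside these events the maximizer has $\|\Delta\|_F<\sqrt\varepsilon$, and therefore $\|F(V)-F\|\le Ce^{-\gamma\sqrt T/2}$. ∎
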